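# The Cube-Root Speedup Limit of Byzantine-Robust Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized federated learning (DFL), clients train a model by exchanging messages with their neighbors. Fang et al. (CCS 2024) proposed the defense BALANCE for a demanding setting: the graph is unknown, the benign clients are only assumed to be connected, and communication may not exceed that of FedAvg. However, their error bound never improves on their bound for training alone. We determine how much improvement is possible for strongly convex risks with IID data, when clients have no certified identities and the attacker sees every sample drawn so far but no future sample.

For $d$-dimensional Gaussian mean estimation on graphs of maximum degree three, every protocol that sends $B\le e^d/3$ bits per edge has worst-case speedup $O(d^{1/3}\ln^{2/3}(3B))$ over local training, however many clients are benign. Conversely, we give an algorithm that sends one model per edge per round and has speedup $\Omega(\min\{n,d_{\rm eff}^{1/3}\})$ with $n$ benign clients, where $d_{\rm eff}$ is the effective dimension of the gradient noise. This guarantee holds for smooth strongly convex risks with bounded condition number, bounded degree, and an initial gradient no larger than the noise level in one direction. For the Gaussian problem we also find the minimax error up to constants over a wide range of bandwidths.

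## 1 Introduction

Decentralized federated learning removes the server from federated learning. Each client talks only to its neighbors in a communication graph, so data from a distant client can help only if the clients in between pass it on. Each of those clients may have malicious neighbors, and it does not know which ones they are.

Fang et al. [1] ask for a defense that needs no knowledge of the graph or of the fraction of malicious neighbors, and that communicates no more than FedAvg. Their only assumption on the graph is that the benign clients induce a connected subgraph. For strongly convex risks, their Theorem 1 bounds the error of BALANCE by an optimization term, a noise term, and an attack term proportional to the weight given to neighbors. The number of benign clients does not appear. The bound is smallest when that weight is zero, that is, when every client trains alone.

This leaves a wide gap. Over $T$ rounds, training alone gives error of order $1/T$, whereas pooling the data of $n$ benign clients would give $1/(nT)$. We call the factor by which a protocol improves on the first rate its *speedup*.

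**Our work:** We show that, with polynomial bandwidth and bounded degree, the best worst-case speedup saturates at the cube root of the dimension, up to logarithmic factors. All results are for IID data, an unknown graph without certified identities, and an attacker that knows everything except future randomness. Our contributions are as follows.

- We prove a lower bound for all interactive protocols, with no limit on memory or computation (Theorem 1). It holds for Gaussian mean estimation when the benign clients form a path, and each interior client has two benign neighbors and at most one malicious neighbor.
- We propose VOUCH (**v**alidation **o**f **u**ntrusted **c**andidates at every **h**op), which sends one model per edge per round. From a start of constant accuracy, it attains the cube-root speedup for well-conditioned smooth strongly convex risks on every bounded-degree graph with connected benign clients (Theorem 2).
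- For the Gaussian problem with $T\ge d^2$, we determine the minimax error up to constants, including its dependence on the degree and the bandwidth (Theorem 3). The bandwidth may range from the square of FedAvg's to roughly $\exp(d^{2/5})$.

## 2 Preliminaries and Related Work

**Notations:** We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive absolute constants, and $C_\kappa$ depends only on the condition number $\kappa$.

### 2.1 Decentralized Federated Learning

The clients are the vertices of a graph $\mathcal G$ with maximum degree at most $\Delta$, where $\Delta\ge3$. Client $i$ has neighbor set $\mathcal N_i$. The $n$ benign clients induce the subgraph $\mathcal G_{\mathcal B}$. Their goal is to minimize a population risk $F(w)=\mathbb E f(w,\zeta)$ on $\mathbb R^d$, whose minimizer is $w^*$.

A *protocol* is a randomized program run by every benign client for $T$ rounds. In each round, each benign client draws one fresh independent sample $\zeta$, and then any number of synchronous communication steps follow. In a step, a client sends a bit string to each neighbor. The schedule of steps and their positive message lengths are fixed in advance. Missing or malformed messages are read as zeros. At the end, client $i$ outputs $\hat w_i$.

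The *bandwidth* $B$ bounds the total number of bits sent over an edge in one direction. As the cost of FedAvg we take one model per round at logarithmic precision:
$$B_0=dT\lceil\log_2(2dT+1)\rceil .$$

### 2.2 Byzantine-robust Learning

SCCLIP [2] and robust gossip [3] require the malicious weight around each client to be small relative to the spectral connectivity of the graph. Their impossibility results rest on differences among benign objectives or initial values. Zhang et al. [4] obtain the attack-free non-convex rate on a connected benign subgraph, in a contamination model where malicious clients can be identified statistically.

The closest statistical results concern semi-verified learning [5, 6]. There, a server with a hidden trusted sample hears from every worker directly. With enough workers, its error is dimension-free even under a malicious majority [6]. Our lower bound shows that this fails when information must be relayed with polynomial bandwidth past a fully informed attacker.

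Using a client's own data to choose aggregation weights is also known, for example from Li et al. [7] and MeritFed [8]. VOUCH follows this idea. The new part is the analysis of how the benefit travels over many hops. We know of no earlier cube-root bound in either direction.

### 2.3 Techniques We Build On

Letting a faulty node simulate a fictitious network is a classical device [9, 10]. Our lower bound also uses the rectangle property and the superadditivity of information, as in information complexity [11]. Our weight update combines the Prod rule [12] with Catoni's influence function [13].

## 3 Problem Statement

**Threat Model:** The attacker controls all clients that are not benign. They may send arbitrary messages, which may differ across neighbors. The graph is fixed.

**Attacker's Knowledge:** The attacker knows the graph, the protocol, the data distribution, and all samples, coins and messages generated so far, including those of the current round. It does not know future samples or coins. This is the full-knowledge attacker of [1], subject to the condition that each new stochastic gradient is unbiased given the past, which the proofs in [1] also use.

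Some such condition is necessary. Consider mean estimation at a client with one benign and one malicious neighbor. An attacker that knew all of this client's samples in advance could draw a second mean from the client's posterior and simulate a mirror image of the benign network. The two sides would be exchangeable. The client's mean squared error would then be at least half of its Bayes risk without neighbors.

**Defender's Knowledge and Goal:** A client knows the problem parameters and its own degree. It addresses neighbors by local port numbers. It does not know the graph or which neighbors are malicious. Clients may generate random identifiers, but nobody certifies them. The goal is to make $\mathbb E[F(\hat w_i)-F(w^*)]$ small for every benign $i$.

## 4 The VOUCH Algorithm

BALANCE compares a received model with the client's own model. VOUCH instead scores it against a gradient sample drawn after the model has arrived. The attacker cannot anticipate that sample.

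The parameters $\mu,L,\delta,\sigma$ and the common initial model $w_{\rm init}$ are specified in Section 5. Set
$$\kappa=\frac L\mu,\quad \psi=\frac\sigma\mu,\quad G=3\kappa\sigma,\quad \eta=\frac{\mu}{8G^2},\quad \gamma_i=\min\Big\{\frac1{2\kappa},\ \frac\sigma\delta\sqrt{\ln(|\mathcal N_i|+2)}\Big\}.$$
Let $\Theta$ be the ball of radius $\psi$ around $w_{\rm init}$, and let $P$ be the projection onto $\Theta$.

Given candidates $z_j\in\Theta$ with weights $W_j$, the *weighting rule* first forms
$$w=\frac{\sum_jW_jz_j}{\sum_jW_j}.$$
It then computes a stochastic gradient $g$ at $w$ from a fresh sample and updates
$$W_j\leftarrow W_j\Big(1+y_j+\frac{y_j^2-v_j}2\Big),\qquad y_j=\eta\langle g,w-z_j\rangle,\quad v_j=\eta^2G^2\|w-z_j\|^2. \tag{1}$$

**Algorithm 1 (VOUCH, at client $i$).** Set $a_i=w_{\rm init}$. For epochs $u=0,1,\dots$, let $H=\lceil(1+\frac1{4\kappa})^u\rceil$. If fewer than $2H$ rounds remain, output $\hat w_i=a_i$. Otherwise perform the following steps.

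- **Step I (Local step, $H$ rounds).** Average $H$ stochastic gradients at $a_i$ to get $\hat g_i$. Set $x_i=a_i-\hat g_i/L$ and $w_i^0=a_i$. Reset all weights to $1$.
- **Step II (Aggregation, $H$ rounds).** For $t=1,\dots,H$, send $w_i^{t-1}$ to all neighbors. Obtain $w_i^t$ by applying the weighting rule to these $|\mathcal N_i|+2$ candidates:
$$z_j^t=P(\text{model received from }j)\ \ (j\in\mathcal N_i),\qquad z_i^t=w_i^{t-1},\qquad z_\star^t=P\big(w_i^{t-1}+\gamma_i(x_i-w_i^{t-1})\big).$$
- **Step III (Averaging).** Set $a_i=\frac1H\sum_{t=0}^{H-1}w_i^t$.

To send $w$, a client rounds each coordinate of $w-w_{\rm init}$ toward zero to a multiple of $\psi/(dT)$. The rounded model lies in $\Theta$ and is within $\psi/T$ of $w$.

**Complexity analysis:** Each round costs one stochastic gradient and $O(d(|\mathcal N_i|+1))$ arithmetic operations. The bandwidth is at most $B_0$.

## 5 Theoretical Performance Analysis

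**Assumption 1.** $F$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$.

**Assumption 2.** For every $w$, the stochastic gradient $g(w)=\nabla f(w,\zeta)$ has mean $\nabla F(w)$ and satisfies $\mathbb E\|g(w)-\nabla F(w)\|^2\le\delta^2$.

**Assumption 3.** $\mathrm{Cov}(g(w))\preceq\sigma^2I$ for every $w$, and $\|\nabla F(w_{\rm init})\|\le\sigma$.

**Assumption 4.** The subgraph $\mathcal G_{\mathcal B}$ of benign clients is connected.

Assumptions 1, 2 and 4 follow [1]. Assumption 3 replaces their bounds on models and gradients. It asks for an initial accuracy that does not depend on $T$. We call $d_{\rm eff}=\delta^2/\sigma^2$ the *effective dimension*.

The *Gaussian problem* has
$$f(w,\zeta)=\tfrac12\|w-\zeta\|^2,\qquad \zeta\sim N(\theta,I_d),\qquad \|\theta\|^2\le d/T.$$
Local training has error of order $d/T$ on it. For $T\ge d$, it satisfies Assumptions 1–3 with $\mu=L=\sigma=1$, $\delta^2=d$ and $w_{\rm init}=0$. A lower bound for this set of means also holds for every larger set.

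**Theorem 1 (Lower Bound).** *Let $n,T,B\ge1$, $\Delta\ge3$ and $\ln(B\Delta)\le d$. There is a graph of maximum degree at most $\Delta$, whose $n$ benign clients form a path, with the following property. For every protocol of bandwidth $B$, there are a port numbering, an instance of the Gaussian problem, an attack and a benign client $i$ such that, with probability at least $1/4$,*
$$F(\hat w_i)-F(w^*)\ \ge\ \frac cT\Big(\frac dn+\frac{d^{2/3}\ln\Delta}{\ln^{2/3}(B\Delta)}\Big).$$

*Proof.* See Appendix A. ∎

For $\Delta=3$, the speedup is therefore $O(d^{1/3}\ln^{2/3}(3B))$ for every $n$.

**Theorem 2 (Upper Bound at FedAvg's Cost).** *Suppose Assumptions 1–3 hold. For a benign client $i$ and an integer $r\ge1$, let $k_i(r)$ be the number of clients within distance $r$ of $i$ in $\mathcal G_{\mathcal B}$. Against every attack, VOUCH satisfies*
$$\mathbb E[F(\hat w_i)-F(w^*)]\le\frac{C_\kappa}{\mu T}\Big(\frac{\delta^2}{k_i(r)}+\delta\sigma\sqrt{r\ln\Delta}+r\sigma^2\ln\Delta\Big). \tag{2}$$
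*If Assumption 4 also holds, then*
$$\mathbb E[F(\hat w_i)-F(w^*)]\le\frac{C_\kappa}{\mu T}\Big(\frac{\delta^2}n+\delta^{4/3}(\sigma^2\ln\Delta)^{1/3}+\sigma^2\ln\Delta\Big). \tag{3}$$

*Proof.* See Appendix B. ∎

For bounded $\kappa$ and $\Delta$, the speedup over the local rate $\delta^2/(\mu T)$ is linear in $n$ until $n$ reaches $d_{\rm eff}^{1/3}$. The algorithm does not need to know $n$, $r$ or $\Delta$.

For bounded degree, Theorems 1 and 2 differ by a factor of order $\ln^{2/3}B$. The next result shows that additional bandwidth really does buy this factor. Let $\mathcal R^*$ be the minimax value of $\mathbb E[F(\hat w_i)-F(w^*)]$ on the Gaussian problem. The infimum is over protocols of bandwidth $B$. The supremum is over port-numbered graphs of maximum degree at most $\Delta$ with $n$ connected benign clients, and over means, attacks and benign clients $i$.

**Theorem 3 (Minimax Rate).** *If $T\ge d^2$, $B\ge B_0^2$ and $\ln(B\Delta)\le d^{2/5}$, then for all $n\ge1$,*
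$$\mathcal R^*=\Theta\Big(\frac d{nT}+\frac{d^{2/3}\ln\Delta}{T\ln^{2/3}(B\Delta)}\Big),$$
*with absolute constants.*

*Proof.* See Appendix C. ∎

**Remark.** Fix $\Delta$ and $0<\epsilon<4/15$. Let $n\ge d$, and let $T\ge d^2$ be polynomial in $d$. Then bandwidth $\exp(\Theta(d^{3\epsilon/2}))$ is necessary and sufficient for a speedup of $d^{1/3+\epsilon}$.

**Remark.** The cube root has a short explanation. The attacker shows each part of the path a moving average of the benign data over about $k$ clients. In units of $1/T$, this average has squared error $d/k$, but adjacent averages differ by only $d/k^3$ in squared norm. Once $k$ is about $d^{1/3}$, forged neighbors that differ by the same amount are hard to tell from the true neighbor. A client would have to forward all of them, and their number grows exponentially with distance.

## 6 Discussion and Limitations

**Few malicious clients:** The cube root persists for any fixed positive fraction of malicious clients. Take $\Delta=3$ and subdivide each edge of the tree in Appendix A into $g$ edges. Each block then has $gm$ positions instead of $m$, and the proof is otherwise unchanged. There are at most $n/g+3$ malicious clients, and the second term in Theorem 1 is divided by $g$.

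**Scope of the lower bound:** The attack uses the current benign samples and invents clients. It does not apply if samples stay secret, if the graph is known, or if identities are certified. It concerns worst-case graphs. Bound (2) gives larger speedups when benign neighborhoods grow faster than on a path.

**Scope of the upper bounds:** We do not treat non-convex risks or non-IID data, and we report no experiments. We bound each client's expected error, rather than the expected maximum over clients. We have not optimized $C_\kappa$.

## 7 Conclusion and Future Work

Under Assumptions 1–4, with bounded degree and condition number, the strongly convex guarantee of [1] can be improved to a cube-root speedup at no extra communication cost. Against a full-knowledge attacker, no protocol of polynomial bandwidth improves on this by more than a logarithmic factor in the worst case. A natural next question is the optimal speedup for a given benign subgraph, such as a grid.

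## A Proof of Theorem 1

We prove each of the two terms separately, on the same graph. Choosing the larger one gives the theorem. The attacker will make the benign path behave as part of an infinite tree in which every vertex follows the protocol.

### A.1 A tree of blocks

Set
$$q=\Delta-1,\qquad \ell=\lceil10\log_q(8B)\rceil,\qquad M=q^\ell,\qquad m=2\ell+1.$$

A *block* is a tree whose vertices have *positions* $-\ell,\dots,\ell$. Its *center* is the only vertex at position $0$, and has one neighbor at each of the positions $\pm1$. For $1\le p<\ell$, each vertex at position $\pm p$ has $q$ further neighbors at position $\pm(p+1)$. Each vertex at position $\pm\ell$ has $q$ edges leaving the block. Thus $M$ edges leave on the left and $M$ leave on the right.

Form an infinite tree $\mathcal T$ of blocks by identifying each right edge of a block with a left edge of another block, and vice versa. Fix a sequence of blocks $(K_k)_{k\in\mathbb Z}$ in which $K_{k+1}$ is a right neighbor of $K_k$. The path through their centers is the *spine*. It contains exactly one vertex at each position of each $K_k$.

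A *state* of a block is a collection of variables that determines a stream of $T$ samples for each position, together with the coins and port numbering of the center. Every vertex runs the protocol on the stream for its position. Vertices other than centers have independent coins and independent uniform port numberings.

Let $\mathsf R$ be a Markov kernel on states, and let $x=(x_k)$ be a sequence of states. For an interval $I\subseteq\mathbb Z$, define the experiment $\mathsf E_I$ as follows.

- Block $K_k$ has state $x_k$ for each $k\in I$.
- Moving outward from these blocks, every other block draws its state from $\mathsf R$ applied to the state of the preceding block, using independent randomness.

Let $\Pi_k$ be the string of at most $2B$ bits received by the center of $K_k$. For $k\in I$, let $Q_k^I$ be its law in $\mathsf E_I$. This law depends on $x$. The center's output is a function of $x_k$ and $\Pi_k$.

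### A.2 Limited bandwidth hides the spine

The following lemma has a hypothesis only on adjacent states. Dependence over longer distances may be arbitrary.

**Lemma 1.** *Let $x$ be random. Suppose that for each $k$ and each sign, the law $\mathsf P$ of $(x_k,x_{k\pm1})$ satisfies $\mathbb E_{\mathsf P_0}(d\mathsf P/d\mathsf P_0)^2\le\chi$, for some law $\mathsf P_0$ under which the second state is drawn from the first by $\mathsf R$. Then*
$$\mathbb E_x\,\mathrm{TV}\big(Q_0^{\mathbb Z},Q_0^{\{0\}}\big)\le16B^{5/2}\sqrt{\chi/M}.$$

*Proof.* Let $\varepsilon_j$ be the supremum of $\mathbb E_x\mathrm{TV}(Q_k^{[a,b]},Q_k^{\{k\}})$ over $a\le k\le b$ with $b-a\le2^j$.

**Adjacent blocks.** Fix $x_k$ and consider $\mathsf E_{\{k\}}$. The states $Y_1,\dots,Y_M$ of the left neighbors of $K_k$ are independent. Hence their mutual informations with $\Pi_k$ satisfy
$$\sum_{j=1}^M I(\Pi_k;Y_j)\le I(\Pi_k;Y_1,\dots,Y_M)\le2B\ln2.$$
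The automorphisms of $\mathcal T$ that fix the center of $K_k$ and preserve blocks and positions act transitively on these neighbors. They also preserve the law of the experiment. So the $M$ terms of the sum are equal.

Conditioning the state of $K_{k-1}$ to equal $x_{k-1}$ turns $\mathsf E_{\{k\}}$ into $\mathsf E_{[k-1,k]}$. Pinsker's inequality therefore gives
$$\mathbb E_{x_{k-1}\sim\mathsf R(x_k)}\,\mathrm{TV}\big(Q_k^{[k-1,k]},Q_k^{\{k\}}\big)^2\le B/M.$$
Average over $x_k$ under $\mathsf P_0$, and change measure to $\mathsf P$ by Cauchy–Schwarz. The right neighbor is handled in the same way. Thus $\varepsilon_0\le\sqrt{\chi B/M}$.

**Doubling.** Fix $x$ and integers $a\le o\le b$. Removing the center of $K_o$ splits $\mathcal T$ into a left side and a right side. In $\mathsf E_{[a,b]}$, the inputs (samples, coins and ports) of the two sides are independent. The law of the left inputs does not depend on $b$, and the law of the right inputs does not depend on $a$.

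Given $x_o$, a string $\pi$ of received messages determines all messages that the center sends. By induction on the steps, $\Pi_o=\pi$ holds exactly when each side, fed those messages, replies as in $\pi$. Therefore
$$Q_o^{[a,b]}(\pi)=\alpha_a(\pi)\beta_b(\pi),$$
where $\alpha_a(\pi)$ and $\beta_b(\pi)$ are the probabilities that the left and right sides reply in this way. Pointwise,
$$\beta_b(\alpha_o-\alpha_a)_+\le\beta_o(\alpha_o-\alpha_a)_++\alpha_o(\beta_b-\beta_o)_+ .$$
Summing over $\pi$ gives
$$\mathrm{TV}\big(Q_o^{[a,b]},Q_o^{[o,b]}\big)\le\mathrm{TV}\big(Q_o^{[a,o]},Q_o^{\{o\}}\big)+\mathrm{TV}\big(Q_o^{[o,b]},Q_o^{\{o\}}\big). \tag{4}$$

The same factorization shows that the law of the right inputs given $\Pi_o=\pi$ does not depend on $a$. For $o\le k\le b$, these inputs and $\pi$ determine $\Pi_k$. By data processing,
$$\mathrm{TV}\big(Q_k^{[a,b]},Q_k^{[o,b]}\big)\le\mathrm{TV}\big(Q_o^{[a,b]},Q_o^{[o,b]}\big). \tag{5}$$

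Now let $b-a\le2^{j+1}$, and choose $o$ with $o-a\le2^j$ and $b-o\le2^j$. For $k\ge o$, inequalities (4) and (5) bound the expected distance from $Q_k^{[a,b]}$ to $Q_k^{[o,b]}$ by $2\varepsilon_j$. The expected distance from $Q_k^{[o,b]}$ to $Q_k^{\{k\}}$ is at most $\varepsilon_j$. The case $k\le o$ is symmetric. Hence $\varepsilon_{j+1}\le3\varepsilon_j$.

**Finite range.** The protocol has at most $B$ steps, so $\Pi_0$ depends only on vertices within distance $B$ of the center of $K_0$. Thus $Q_0^{\mathbb Z}=Q_0^{[-B,B]}$. For $j=\lceil\log_2(2B)\rceil$ we have $3^j\le16B^2$, which proves the lemma. ∎

### A.3 The attack

The benign clients are $n$ consecutive spine vertices that include the center of $K_0$. This center is the client $i$ of the theorem. Every other vertex adjacent to a benign client is a malicious client, and it simulates the part of $\mathcal T$ behind it.

Set
$$s=\min\Big\{\frac14,\Big(\frac{\ln M}{20d}\Big)^{1/3}\Big\},\qquad \rho=\frac{\sin\pi s}{\pi s},\qquad \tau^2=\frac s{mT}.$$
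Then $1-2s^2\le\rho<1$. Draw independently
$$\theta\sim N(0,\rho\tau^2I),\qquad b_k\sim N(0,(1-\rho)\tau^2I)\quad(k\in\mathbb Z).$$
Given these variables, all spine vertices have independent samples from $N(\theta,I)$.

**States on the spine.** Write the average of the $m$ spine samples of $K_k$ in round $t$ as $\theta+\xi_{k,t}$. The $\xi_{k,t}$ are independent $N(0,I/m)$ vectors. Let $\omega_k$ consist of the deviations of the samples from these averages, together with the center's coins and uniform port numbering. The $\omega_k$ are IID and independent of $(\theta,b,\xi)$.

Split the noise into a part that varies slowly along the spine and a remainder:
$$\nu_{k,t}=\sum_{j\in\mathbb Z}h_j\,\xi_{k+j,t},\qquad \phi_{k,t}=\xi_{k,t}-\nu_{k,t},\qquad h_j=\int_{-s/2}^{s/2}\cos(2\pi ju)\,du.$$
The $h_j$ are the Fourier coefficients of the indicator of a symmetric interval. Hence convolution with $h$ is an orthogonal projection on $\ell^2(\mathbb Z)$. It follows that the Gaussian processes $\nu$ and $\phi$ are independent. Moreover, $h_0=s$ and $h_1=\rho s$. So in each coordinate and round:

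- $\nu_{k,t}$ has variance $s/m$, and its correlation with $\nu_{k\pm1,t}$ is $\rho$;
- $\phi_{k,t}$ has variance $(1-s)/m$, and its correlation with $\phi_{k\pm1,t}$ is $\bar\rho=-\rho s/(1-s)$.

Define the state $x_k=(U_k,V_k,\omega_k)$ by
$$U_{k,t}=\theta+b_k+\nu_{k,t},\qquad V_{k,t}=\phi_{k,t}-b_k.$$
In any state $(U,V,\omega)$, the round-$t$ sample at a position is $U_t+V_t$ plus the corresponding deviation in $\omega$. On the spine, this recovers the true samples.

**The kernel.** Given $(U,V,\omega)$, the kernel $\mathsf R$ draws a fresh $\omega'$ and sets
$$U'_t=\rho U_t+\sqrt{1-\rho^2}\,(b'+\nu'_t),\qquad V'_t=\bar\rho V_t+\sqrt{1-\bar\rho^2}\,\phi'_t.$$
Here $b'\sim N(0,\tau^2I)$ is drawn once, while $\nu'_t\sim N(0,sI/m)$ and $\phi'_t\sim N(0,(1-s)I/m)$ are drawn independently in each round.

The attacker runs $\mathsf E_{\mathbb Z}$. All simulated samples of round $t$ depend only on $\theta$, the benign samples of round $t$, and the attacker's own randomness. So the attack is allowed by Section 3.

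### A.4 Adjacent states are close to the kernel

Let $\mathsf P_0$ be the law of $(x_k,x_{k\pm1})$ when $V$ is replaced by $\phi$ in both states.

In each coordinate, the vectors $U_k$ and $U_{k\pm1}$, indexed by rounds, both have covariance $\Sigma=\tau^2\mathbf 1\mathbf 1^\top+(s/m)I_T$. Their cross-covariance is $\rho\Sigma$. The pair $(\phi_k,\phi_{k\pm1})$ is independent of them and has correlation $\bar\rho$. Thus, under $\mathsf P_0$, the second state is drawn from the first exactly by $\mathsf R$.

Now condition on $(\theta,b,\nu,\omega)$. The laws $\mathsf P$ and $\mathsf P_0$ then differ by the shift $-(b_k,b_{k\pm1})$ in each of $T$ independent Gaussian vectors. The covariance of each vector has smallest eigenvalue $(1-s-\rho s)/m\ge1/(2m)$.

For a Gaussian with covariance $S$ and a shift $a$, the likelihood ratio has second moment $\exp(a^\top S^{-1}a)$. Forgetting the conditioning variables cannot increase the second moment. Therefore
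$$\mathbb E_{\mathsf P_0}\Big(\frac{d\mathsf P}{d\mathsf P_0}\Big)^2\le\mathbb E\,e^{2mT(\|b_k\|^2+\|b_{k\pm1}\|^2)}=\big(1-4(1-\rho)s\big)^{-d}\le(1-8s^3)^{-d}\le e^{10ds^3}\le\sqrt M.$$
Since $M\ge(8B)^{10}$, Lemma 1 yields
$$\mathbb E_x\mathrm{TV}\big(Q_0^{\mathbb Z},Q_0^{\{0\}}\big)\le16B^{5/2}M^{-1/4}\le\frac18. \tag{6}$$

### A.5 The error of the center

Given $x$, neither experiment depends on $\theta$. So (6) also bounds the distance between the joint laws of $(\theta,\hat w_i)$ in $\mathsf E_{\mathbb Z}$ and $\mathsf E_{\{0\}}$.

In $\mathsf E_{\{0\}}$, the output is a randomized function of $x_0$. Reveal $b_0$ as well. The only remaining observations that depend on $\theta$ are $\theta+\nu_{0,t}$ for $t\le T$. Their average has noise covariance $\tau^2I$. The posterior of $\theta$ is therefore an isotropic Gaussian with variance $\rho\tau^2/(1+\rho)\ge\tau^2/3$ in each coordinate. By Lemma 3 in Appendix D,
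$$\|\hat w_i-\theta\|^2\ge\frac{d\tau^2}{36}=\frac{ds}{36mT} \tag{7}$$
holds with probability at least $1/2$ in $\mathsf E_{\{0\}}$. Under the attack, it holds with probability at least $3/8$.

By Markov's inequality, $\Pr[\|\theta\|^2>d/T]\le s/m\le1/12$. Since $3/8-1/12>1/4$, we can fix an admissible $\theta$ and a numbering of the benign ports for which (7) has probability at least $1/4$.

Put $\Gamma=\ln(B\Delta)$. Then $m\le C\Gamma/\ln\Delta$ and $\ln M\ge c\Gamma$. As $\Gamma\le d$, we get $s\ge c(\Gamma/d)^{1/3}$. Hence $ds/m\ge c\,d^{2/3}\Gamma^{-2/3}\ln\Delta$. Since $F(\hat w_i)-F(w^*)=\frac12\|\hat w_i-\theta\|^2$, this gives the second term.

For the first term, let the malicious clients send zeros, and draw $\theta\sim N(0,I/(12nT))$. Given all benign samples, the posterior has covariance $I/(13nT)$. By Lemma 3, $\|\hat w_i-\theta\|^2\ge d/(156nT)$ with probability at least $1/2$. The mean is inadmissible with probability at most $1/12$, so we can fix it as before. ∎

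## B Proof of Theorem 2

Write $\Phi=F-F(w^*)$. We use two properties of $\Theta$.

First, $\|\nabla F\|\le(1+\kappa)\sigma\le G$ on $\Theta$. Consequently, for $w\in\Theta$ and every vector $z$,
$$\Phi(w)\le\frac{G^2}{2\mu},\qquad \mathbb E\langle g(w),z\rangle^2\le\big(1+(1+\kappa)^2\big)\sigma^2\|z\|^2\le G^2\|z\|^2. \tag{8}$$

Second, projection does not increase $F$. Indeed, let $y\notin\Theta$ and $p=P(y)$. Then
$$\langle\nabla F(p),p-w_{\rm init}\rangle\ge\mu\psi^2-\sigma\psi=0.$$
Since $y-p$ is a positive multiple of $p-w_{\rm init}$, convexity gives $F(y)\ge F(p)$.

Let $S$ be the set of $k=k_i(r)$ clients within distance $r$ of $i$ in $\mathcal G_{\mathcal B}$. Fix an epoch, and write $\overline{X^t}=\frac1H\sum_{t=0}^{H-1}\mathbb EX^t$. For $j\in S$, define
$$e_j=\overline{\Phi(w_j^t)},\qquad \Lambda_j=\frac{8G^2}\mu\ln(|\mathcal N_j|+2).$$
Also define
$$e=\max_{j\in S}e_j,\qquad A=\max_{j\in S}\mathbb E\Phi(a_j),\qquad \lambda=\frac3H\max_{j\in S}\Lambda_j,\qquad D=\frac{\delta^2}{LH},$$
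where $a_j$ is taken at the start of the epoch.

By (8), $\sum_{t=1}^H\mathbb E\Phi(w_j^t)\ge He_j-\Lambda_j$. So Lemma 2 in Appendix D shows that each candidate sequence $z^t$ of client $j$ satisfies
$$e_j-\overline{\Phi(z^{t+1})}+\frac\mu4\,\overline{\|w_j^{t+1}-z^{t+1}\|^2}\le\frac{2\Lambda_j}H. \tag{9}$$

**Benign neighbors stay close.** Let $j,l\in S$ be equal or adjacent. The candidate $z_l^{t+1}$ of client $j$ is within $\psi/T$ of $w_l^t$. Hence
$$\Phi(z_l^{t+1})\le\Phi(w_l^t)+\frac{G\psi}T,\qquad \|w_j^{t+1}-z_l^{t+1}\|^2\ge\frac12\|w_j^{t+1}-w_l^t\|^2-\frac{\psi^2}{T^2}.$$
As $G\psi/T+\mu\psi^2/(4T^2)\le\Lambda_j/H$, inequality (9) gives
$$e_j-e_l+\frac\mu8\,\overline{\|w_j^{t+1}-w_l^t\|^2}\le\lambda.$$
Exchanging $j$ and $l$ shows that $|e_j-e_l|\le\lambda$. The averaged squared distance is then at most $16\lambda/\mu$, and at most $8\lambda/\mu$ when $l=j$. Thus adjacent $j,l\in S$ satisfy
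$$|e_j-e_l|\le\lambda,\qquad \overline{\|w_j^t-w_l^t\|^2}\le48\lambda/\mu. \tag{10}$$

**The local candidate.** Write $x_j=\bar x_j+\epsilon_j$, where $\bar x_j=a_j-\nabla F(a_j)/L$. The usual bound for a gradient step gives $\Phi(\bar x_j)\le(1-1/\kappa)\Phi(a_j)$. Given the history before the epoch, the $\epsilon_j$ are independent and have mean zero. Therefore
$$\mathbb E\Big\|\sum_{j\in S'}\epsilon_j\Big\|^2\le\frac{|S'|D}L\qquad\text{for all }S'\subseteq S. \tag{11}$$

Let $w=w_j^t$ and $\gamma=\gamma_j$. The projection property and smoothness give
$$\Phi(z_\star^{t+1})\le\Phi(w)+\gamma\langle\nabla F(w),\bar x_j-w+\epsilon_j\rangle+L\gamma^2\big(\|\bar x_j-w\|^2+\|\epsilon_j\|^2\big).$$
By strong convexity,
$$\langle\nabla F(w),\bar x_j-w\rangle\le\Phi(\bar x_j)-\Phi(w)-\frac\mu2\|\bar x_j-w\|^2.$$
Since $L\gamma\le\mu/2$, the terms in $\|\bar x_j-w\|^2$ have a nonpositive sum. Average over $t$, substitute into (9), and divide by $\gamma_j$:
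$$e_j\le\Big(1-\frac1\kappa\Big)A+\overline{\langle\nabla F(w_j^t),\epsilon_j\rangle}+\frac{2\Lambda_j}{\gamma_jH}+\gamma_jD. \tag{12}$$

**Averaging the noise.** The attacker can correlate $w_j^t$ with every $\epsilon_l$, so the inner product in (12) need not have mean zero. We bound its sum over $S$ using (10).

Take a breadth-first spanning tree of $S$ rooted at $i$. Let $p(j)$ be the parent of $j$, and let $S_j$ be the subtree rooted at $j$. Then
$$\sum_{j\in S}\langle\nabla F(w_j^t),\epsilon_j\rangle=\Big\langle\nabla F(w_i^t),\sum_{l\in S}\epsilon_l\Big\rangle+\sum_{j\ne i}\Big\langle\nabla F(w_j^t)-\nabla F(w_{p(j)}^t),\sum_{l\in S_j}\epsilon_l\Big\rangle.$$
The tree has depth at most $r$, so $\sum_{j\ne i}|S_j|\le kr$ and $\sum_{j\ne i}\sqrt{|S_j|}\le k\sqrt r$. Apply Cauchy–Schwarz, together with $\|\nabla F\|^2\le2L\Phi$, smoothness, (10) and (11). This gives
$$\frac1k\sum_{j\in S}\overline{\langle\nabla F(w_j^t),\epsilon_j\rangle}\le\sqrt{\frac{2eD}k}+\sqrt{48\kappa r\lambda D}\le\frac e{2\kappa}+\frac{\kappa D}k+\sqrt{48\kappa r\lambda D}. \tag{13}$$

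By (10), $e\le\frac1k\sum_je_j+2r\lambda$. Put
$$R=\frac1\mu\Big(\frac{\delta^2}k+\delta\sigma\sqrt{r\ln\Delta}+r\sigma^2\ln\Delta\Big).$$
Each of $D/k$, $\sqrt{r\lambda D}$, $r\lambda$, $\Lambda_j/(\gamma_jH)$ and $\gamma_jD$ is at most $C_\kappa R/H$. Averaging (12) over $S$ and using (13), we obtain
$$\Big(1-\frac1{2\kappa}\Big)e\le\Big(1-\frac1\kappa\Big)A+\frac{C_\kappa R}H.$$

**Combining the epochs.** Let $A_u$ be the value of $A$ after $u$ epochs, and let $\vartheta=1+1/(4\kappa)$. By convexity, the value of $A$ after an epoch is at most that epoch's $e$. Since $1-1/\kappa\le(1-1/(2\kappa))^2$,
$$A_{u+1}\le\Big(1-\frac1{2\kappa}\Big)A_u+C_\kappa R\,\vartheta^{-u}.$$
We have $\vartheta(1-1/(2\kappa))\le1-1/(4\kappa)$ and $A_0\le\sigma^2/(2\mu)\le R$. Therefore $\vartheta^uA_u\le C_\kappa R$ for all $u$.

If exactly $u$ epochs are completed, then $T<2\sum_{v=0}^u\lceil\vartheta^v\rceil\le20\kappa\vartheta^u$. This proves (2).

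Under Assumption 4, $k_i(r)\ge\min\{n,r\}$. Taking $r=\lceil(\delta^2/(\sigma^2\ln\Delta))^{1/3}\rceil$ proves (3). ∎

## C Proof of Theorem 3

The lower bound follows from Theorem 1. For the upper bound, we show that for each integer $1\le h\le\min\{n,d\}$, the error
$$\frac CT\Big(\frac dn+\Big(\frac dh\Big)^{2/3}\ln^{1/3}\Delta+h\ln\Delta\Big) \tag{14}$$
is achievable. For $h=1$, Theorem 2 achieves it with bandwidth $B_0$. For $h\ge2$, we achieve it with bandwidth $\Delta^{C_1h}B_0$, where $C_1\ge1$ is an absolute constant, by running VOUCH on groups of $h$ clients.

**Finite samples.** Clip each coordinate of each sample to $[-dT,dT]$, and round it to an integer randomly and without bias. The result has as many bits as one model. Its coordinates are independent and have variance at most $2$.

Let $\theta'$ be its mean. Clipping is odd and $1$-Lipschitz, so $\|\theta'\|^2\le\|\theta\|^2\le1/d$. The inequality $(|z|-dT)_+\le z^2/(4dT)$ gives $\|\theta'-\theta\|\le1/T$. An average of $h$ independent rounded samples therefore defines a quadratic problem with minimizer $\theta'$. It satisfies Assumptions 1–3 with $\sigma^2=2/h$ and $\delta^2=2d/h$.

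**Virtual clients.** A *route* is a sequence of at most $3h$ pairs (outgoing port, incoming port). Each client hosts one virtual client for each route with $h$ marked positions. In each round, this virtual client's sample is the average of the rounded samples relayed back from the marked positions.

A virtual client has one port for each pair consisting of a route and the name of a virtual client at the far end. Its degree is thus $\Delta^{O(h)}$.

Reserve a separate message slot for each combination of a route, a position on it, and the names of the virtual clients involved. This takes $\Delta^{O(h)}$ slots per edge per round. Relaying is faithful whenever the route traces a walk of benign clients. The virtual clients run VOUCH during the first $\lfloor T/2\rfloor$ rounds.

**A benign virtual path.** The vertices of a finite connected graph can be ordered, starting from any given vertex, so that consecutive vertices are at distance at most three [14]. Order $\mathcal G_{\mathcal B}$ in this way, starting from $i$. Cut the order into $\lfloor n/h\rfloor$ groups of $h$ consecutive clients, discarding any remainder.

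Each group is the marked set of a virtual client hosted by its first member, along a benign route. Hosts of consecutive groups are joined by a benign route as well. These virtual clients therefore form a path with independent samples and faithful links.

Regard all their other ports as leading to malicious clients. This is legitimate because those messages do not depend on future samples. Apply (3) with $\lfloor n/h\rfloor$ clients and degree $\Delta^{O(h)}$. The first virtual client on the path, which $i$ hosts, has expected squared error at most
$$\frac CT\Big(\frac dn+\Big(\frac dh\Big)^{2/3}\ln^{1/3}\Delta+\ln\Delta\Big).$$

**Selection.** In the remaining rounds, each real client applies the weighting rule with $\sigma=1$ to its own samples. Its fixed candidates are the outputs of its $\Delta^{O(h)}$ virtual clients, all of which lie in the unit ball. It outputs the average iterate. By Lemma 2 and convexity, this adds at most $Ch\ln\Delta/T$ to the error, which proves (14).

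**Choice of $h$.** Put $\Gamma=\ln(B\Delta)$ and
$$h=\min\Big\{n,\ \max\Big\{1,\Big\lfloor\frac{\ln B}{2C_1\ln\Delta}\Big\rfloor\Big\}\Big\}.$$
The bandwidth is at most $\sqrt B\,B_0\le B$. Also $h\ln\Delta\le\Gamma\le(d/\Gamma)^{2/3}$. So $h\le d$, and the last term of (14) is within the claimed rate.

If $h<n$, then $h\ge c\Gamma/\ln\Delta$, and the middle term of (14) is at most $Cd^{2/3}\Gamma^{-2/3}\ln\Delta$. If $h=n$, then $n\ln\Delta\le d$, and the middle term is at most $d/n$. ∎

## D Useful Technical Lemmas

**Lemma 2.** *Suppose Assumptions 1–3 hold. Apply the weighting rule for $H$ rounds to $J$ candidate sequences in $\Theta$, starting from unit weights. Suppose each round's candidates are fixed before its sample is drawn. Then, for every candidate $j$,*
$$\sum_{t=1}^H\mathbb E\Big[F(w^t)-F(z_j^t)+\frac\mu4\|w^t-z_j^t\|^2\Big]\le\frac{8G^2}\mu\ln J.$$

*Proof.* Fix a round and condition on the past. In (1), we have $\mathbb Ey_j^2\le v_j$ by (8), and $v_j\le4\eta^2G^2\psi^2\le1/4$. Since $1+y+y^2/2\ge1/2$ for all $y$, the weights stay positive.

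By the definition of $w$, we have $\sum_jW_jy_j=0$. So the total weight is a supermartingale. By Jensen's inequality, each final weight satisfies $\mathbb E\ln W_j\le\ln J$.

For all real $y$, $\ln(1+y+y^2/2)\ge y-y^2/2$. For $y\ge0$, this follows from $\ln(1+y)\ge y-y^2/2$. For $y<0$, it follows from $1+y+y^2/2\ge e^y$. Hence, for $0\le v\le1/4$,
$$\ln\Big(1+y+\frac{y^2-v}2\Big)\ge\ln\Big(1+y+\frac{y^2}2\Big)+\ln(1-v)\ge y-\frac{y^2}2-\frac{3v}2.$$
The conditional expected increase of $\ln W_j$ is therefore at least
$$\eta\langle\nabla F(w),w-z_j\rangle-2v_j\ \ge\ \eta\Big(F(w)-F(z_j)+\frac\mu4\|w-z_j\|^2\Big),$$
by strong convexity and $2\eta G^2=\mu/4$. Summing over the rounds and dividing by $\eta$ proves the lemma. ∎

**Lemma 3.** *If $Z\sim N(0,I_d)$, then $\Pr[\|Z-a\|^2\le d/12]\le1/2$ for every $a\in\mathbb R^d$.*

*Proof.* By Markov's inequality, the probability is at most
$$e^{11d/24}\,\mathbb Ee^{-11\|Z-a\|^2/2}\le\big(e^{11/24}/\sqrt{12}\big)^d\le1/2.$$
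∎
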